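\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{example}{Example}

\newcommand{\bv}[1]{\boldsymbol{#1}}
\newcommand{\capa}{\mathsf{cap}}
\newcommand{\newdef}[1]{\textbf{\emph{#1}}}

\begin{document}

\title{\textbf{A Short Proof of the Capacity Formula for the
Weighted Read Channel with $\delta\le\ell\le2\delta$}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The weighted read channel is an idealized model of nanopore sequencing. It
moves a window of length $\ell$ along a binary vector in steps of $\delta$ and
reports the number of ones in each window. Yerushalmi, Etzion, and Yaakobi
proved that for $\delta<\ell<2\delta$ its capacity is
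$\frac1\delta\log_2\lambda$, where $\lambda$ is the larger root of
$z^2-(\ell+1)z+(\ell-\delta)(\ell-\delta+1)$. We obtain this theorem from one
double count, with no state diagram, determinant, or Perron--Frobenius theory.
The argument holds for $\delta\le\ell\le2\delta$ and gives the exact size of an
optimal code at every admissible length. Separately, we improve their upper
bound for the case where $\ell>2\delta$ and $\delta$ does not divide $\ell$.
\end{abstract}

\section{Introduction}

Data stored in DNA is often retrieved by nanopore sequencing, in which a strand
is pulled through a pore that holds several nucleotides at once. Each
measurement depends on a whole window of the strand, and successive windows
overlap. Probabilistic and deterministic models of this process were developed
in~\cite{MDK} and~\cite{HCW}, respectively, and error correction for
window-based reads was studied in~\cite{BYWY}.

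This paper concerns the $(\ell,\delta)$-\emph{weighted read channel}, or
\emph{read channel} for short. Its windows have length $\ell$, they start
$\delta$ positions apart, and each of them reveals only its Hamming weight. The
same channel describes transverse reads in racetrack memories~\cite{CVVY}.
Different inputs may be read identically, and the capacity $\capa(\ell,\delta)$
measures the growth rate of the number of distinct outputs.

Earlier capacity computations determinize a state diagram of the channel.
Hulett, Chandak, and Wootters~\cite{HCW} gave such an algorithm for $\delta=1$
and a general read function. Chee, Vardy, Vu, and Yaakobi~\cite{CVVY} gave one
for the read channel, and also settled the cases $\ell\le\delta$ and
$\delta\mid\ell$. Yerushalmi, Etzion, and Yaakobi~\cite{YEY} then found a closed
formula for all $\delta<\ell<2\delta$. Their proof, the only one known to us,
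builds a deterministic diagram whose states are intervals of weights and counts
its edges in four cases. It then prunes the diagram, computes the
characteristic polynomial by an induction over a family of minors, and applies
the Perron--Frobenius theorem. Our aim is to reach the same formula directly.
We keep two ideas from~\cite{YEY}: replacing blocks of the input by their
weights, and describing the uncertainty about the last block by an interval.
The new step is the following identity. In the prefix tree of the outputs,
\emph{a node with $c$ children has exactly
$(\ell+1)c-(\ell-\delta)(\ell-\delta+1)$ grandchildren}. The formula follows by
summing over a level of the tree.

Section~\ref{sec:def} fixes the notation and recalls the known values.
Section~\ref{sec:main} contains the complete proof of the capacity formula, for
$\delta\le\ell\le2\delta$. Section~\ref{sec:upper}, which is not needed for
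that proof, strengthens the upper bound of~\cite{YEY} for $\ell>2\delta$ with
$\delta\nmid\ell$. No proof below relies on a cited result.

\section{Definitions and Preliminaries}
\label{sec:def}

For integers $i\le j$, write $[i,j]=\{i,i+1,\ldots,j\}$ and call such a set an
\emph{interval}. For sets of integers, $S+T=\{s+t:s\in S,\ t\in T\}$ and
$r-S=\{r-s:s\in S\}$. If $I$ is an interval and $e\ge0$, then $I+[0,e]$ is an
interval of size $|I|+e$. Throughout, $\ell$ and $\delta$ are positive
integers. As in~\cite{YEY}, the admissible input lengths are
$n=\ell+(k-1)\delta$, where $k\ge1$ is the number of windows.

\begin{definition}
The \newdef{read vector} of $\bv{x}\in\{0,1\}^n$ is $(y_1,\ldots,y_k)$, where
\[
y_i=x_{(i-1)\delta+1}+\cdots+x_{(i-1)\delta+\ell}.
\]
A \newdef{read code} is a subset of $\{0,1\}^n$ whose members have pairwise
distinct read vectors. With $A(n,\ell,\delta)$ the maximum size of a read code,
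the \newdef{capacity} is
\[
\capa(\ell,\delta)=\limsup_{n\to\infty}\frac{\log_2A(n,\ell,\delta)}{n}.
\]
\end{definition}

\begin{example}
For $\ell=3$ and $\delta=2$, both $(1,0,0,1,1)$ and $(0,0,1,0,1)$ are read as
$(1,2)$, so no read code contains both.
\end{example}

Let $N_k$ be the number of read vectors of length $k$. An optimal code has one
preimage of each of them, and hence
\begin{equation}\label{eq:cap}
A(n,\ell,\delta)=N_k,\qquad
\capa(\ell,\delta)=\frac1\delta\limsup_{k\to\infty}\frac{\log_2N_k}{k}.
\end{equation}

It is known from~\cite{CVVY} that the capacity is $\frac1\delta\log_2(\ell+1)$
if $\ell\le\delta$, and $\frac1\delta\log_2(\delta+1)$ if $\delta\mid\ell$.
The next two sections address the remaining parameters.

\section{The Capacity for $\delta\le\ell\le2\delta$}
\label{sec:main}

In this section, let $b=\ell-\delta$ and $d=2\delta-\ell$. Thus $b,d\ge0$,
$b+d=\delta$, and $2b+d=\ell$. Cut an input of length $n=k\delta+b$ into $2k+1$
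consecutive, possibly empty, blocks of lengths $b,d,b,\ldots,d,b$, and denote
their weights by $u_0,v_1,u_1,\ldots,v_k,u_k$. Every choice of $u_i\in[0,b]$
and $v_i\in[0,d]$ occurs, and the reads are
\begin{equation}\label{eq:blocks}
y_i=u_{i-1}+v_i+u_i,\qquad 1\le i\le k.
\end{equation}

\begin{definition}
For $\bv{y}\in\mathbb{Z}^k$, let $U(\bv{y})$ be the set of values of $u_k$ over
all choices of block weights that satisfy~\eqref{eq:blocks}.
\end{definition}

Thus $\bv{y}$ is a read vector if and only if $U(\bv{y})\ne\emptyset$. We also
regard the empty vector $\varepsilon$ as a read vector, with
$U(\varepsilon)=[0,b]$ and $N_0=1$. A prefix of a read vector is a read vector,
so the read vectors form a tree rooted at $\varepsilon$. The \emph{children} of
$\bv{y}$ are the read vectors $\bv{y}r$ obtained by appending one entry $r$.

Appending $r$ adds the equation $r=u_k+v_{k+1}+u_{k+1}$, in which the only old
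variable is $u_k$. Therefore, for every integer $r$,
\begin{equation}\label{eq:step}
U(\bv{y}r)=\{u\in[0,b]:\ r-u\in U(\bv{y})+[0,d]\}.
\end{equation}

\begin{claim}\label{cl:children}
For every read vector $\bv{y}$, the set $U(\bv{y})$ is an interval, and
$\bv{y}$ has exactly $|U(\bv{y})|+\delta$ children.
\end{claim}
\begin{IEEEproof}
The set $U(\varepsilon)$ is an interval. If $U(\bv{y})$ is an interval, then
by~\eqref{eq:step}, $U(\bv{y}r)$ is the intersection of the intervals $[0,b]$
and $r-(U(\bv{y})+[0,d])$, so it is an interval or empty. This proves the first
statement by induction. The intersection is nonempty precisely when $r$ lies in
$U(\bv{y})+[0,d]+[0,b]=U(\bv{y})+[0,\delta]$, which has $|U(\bv{y})|+\delta$
elements.
\end{IEEEproof}

\begin{claim}\label{cl:grand}
A read vector with $c$ children has exactly $(\ell+1)c-b(b+1)$ grandchildren.
\end{claim}
\begin{IEEEproof}
Let $\bv{y}$ have $c$ children. By Claim~\ref{cl:children}, the set
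$U(\bv{y})+[0,d]$ has $(c-\delta)+d=c-b$ elements. So by~\eqref{eq:step}, each
of the $b+1$ values $u\in[0,b]$ belongs to $U(\bv{y}r)$ for exactly $c-b$
values of $r$. Applying Claim~\ref{cl:children} to each child $\bv{y}r$ and
summing over the children, we find that the number of grandchildren is
\begin{align*}
\sum_{\bv{y}r}\bigl(|U(\bv{y}r)|+\delta\bigr)&=(b+1)(c-b)+\delta c\\
&=(\ell+1)c-b(b+1).
\end{align*}
\end{IEEEproof}

\begin{example}
Let $\ell=5$ and $\delta=3$, so that $b=2$ and $d=1$. The root has $c=6$
children $r=0,\ldots,5$, whose sets $U(r)$ are
\[
\{0\},\ \{0,1\},\ \{0,1,2\},\ \{0,1,2\},\ \{1,2\},\ \{2\}.
\]
Each of $0,1,2$ appears $c-b=4$ times, and the root has
$4+5+6+6+5+4=30=6\cdot6-2\cdot3$ grandchildren.
\end{example}

The two claims now give the formula of~\cite{YEY}, together with its endpoints
and the exact code sizes.

\begin{theorem}\label{thm:main}
Let $\delta\le\ell\le2\delta$, and let
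\[
\lambda_\pm=\frac{\ell+1\pm\sqrt{(\ell+1)^2-4(\ell-\delta)(\ell-\delta+1)}}{2}.
\]
Then $\capa(\ell,\delta)=\frac1\delta\log_2\lambda_+$. Moreover, for every
$k\ge1$,
\[
A(\ell+(k-1)\delta,\ell,\delta)
=\frac{\lambda_+^{k+1}-\lambda_-^{k+1}}{\lambda_+-\lambda_-}.
\]
\end{theorem}
\begin{IEEEproof}
Summing Claim~\ref{cl:grand} over the read vectors of length $k\ge0$ gives
\[
N_{k+2}=(\ell+1)N_{k+1}-b(b+1)N_k,
\]
with $N_0=1$ and $N_1=\ell+1$. The characteristic roots of this recurrence are
$\lambda_\pm$. Since $\ell\ge2b$, the discriminant is at least
$(2b+1)^2-4b(b+1)=1$, and so $\lambda_+>\lambda_-\ge0$. The expression
$(\lambda_+^{k+1}-\lambda_-^{k+1})/(\lambda_+-\lambda_-)$ satisfies the
recurrence and both initial conditions, so it equals $N_k$. Hence
$\frac1k\log_2N_k\to\log_2\lambda_+$, and~\eqref{eq:cap} yields both
statements.
\end{IEEEproof}

\section{An Upper Bound for $\ell>2\delta$}
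\label{sec:upper}

Now suppose that $\ell>2\delta$ and $\delta\nmid\ell$. Write $\ell=a\delta+b$
with $0<b<\delta$, and let $d=\delta-b$ and $m=(b+1)(d+1)\ge4$. We start from
the local substitution of~\cite[Sec.~IV]{YEY}. Where that paper continues with
an injection into an auxiliary constrained system, we estimate directly how
many weight sequences admit no substitution.

Let $k\ge3$ and $s=k+a-1$, so that $n=s\delta+b$. Cutting the input into blocks
of lengths $b,d,\ldots,d,b$ gives a \emph{weight sequence}
$(u_0,v_1,u_1,\ldots,v_s,u_s)$, and there are $(b+1)m^s$ such sequences. Each
window consists of the blocks from some $u_j$ to $u_{j+a}$. Choose a weight
sequence uniformly at random. For $i\in[1,k-2]$, let $B_i$ be the event
\[
(v_i,u_i,u_{i+a},v_{i+a+1})=(d,0,b,0),
\]
which has probability $p=1/m^2$. For $S\subseteq[1,k-2]$, let $Q(S)$ be the
probability that no $B_i$ with $i\in S$ occurs. The all-zero sequence shows
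that $Q(S)>0$.

\begin{lemma}\label{lem:move}
For every $k\ge3$, $N_k\le(b+1)m^s\,Q([1,k-2])$.
\end{lemma}
\begin{IEEEproof}
If a sequence lies in $B_i$, add $(-1,1,-1,1)$ to
$(v_i,u_i,u_{i+a},v_{i+a+1})$. The result is a lexicographically smaller weight
sequence. The window from $u_i$ to $u_{i+a}$ contains just the middle two of
these blocks. Any other window contains both or neither of $v_i,u_i$, and both
or neither of $u_{i+a},v_{i+a+1}$. So the read vector is unchanged. Hence the
smallest weight sequence with a given read vector lies in no $B_i$.
\end{IEEEproof}

The equality in the next lemma is the recursion for the tight instances in
Shearer's form of the local lemma~\cite{Shearer} (see also~\cite{HV}).

\begin{lemma}\label{lem:rec}
Let $S\subseteq[1,k-2]$ and $i\in[1,k-2]\setminus S$, and put
$S'=S\setminus\{i\pm a,\,i\pm(a+1)\}$. Then
\[
Q(S\cup\{i\})=Q(S)-pQ(S')\le Q(S)-pQ(S\setminus\{i-a\}).
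\]
\end{lemma}
\begin{IEEEproof}
For $j\in S\setminus S'$, the events $B_i$ and $B_j$ prescribe different values
for a common variable, so they are disjoint. For $j\in S'$, they have no
variable in common. Thus the probability that $B_i$ occurs and no $B_j$ with
$j\in S$ occurs is $pQ(S')$. The inequality holds because
$S'\subseteq S\setminus\{i-a\}$.
\end{IEEEproof}

\begin{theorem}\label{thm:upper}
If $\ell>2\delta$ and $\delta\nmid\ell$, then
\[
\capa(\ell,\delta)\le\frac1\delta\log_2\frac{m+\sqrt{m^2-4}}{2},
\]
where $m=(b+1)(\delta-b+1)$ and $b=\ell\bmod\delta$.
\end{theorem}
\begin{IEEEproof}
Starting from $S=\emptyset$, insert the elements of $[1,k-2]$ one residue class
modulo $a$ at a time, each class in increasing order. Let $\rho_i>0$ be the
factor by which inserting $i$ multiplies $Q(S)$. Lemma~\ref{lem:rec} gives
$\rho_i\le1-p$ for $i\le a$. For $i>a$, the previous insertion was $i-a$, so
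the lemma gives $\rho_i\le1-p/\rho_{i-a}$.

Let $\sigma_0=1$ and $\sigma_j=1-p/\sigma_{j-1}$. The map $z\mapsto1-p/z$ is
increasing for $z>0$, and its larger fixed point is
$\sigma=\frac12(1+\sqrt{1-4p})<1$. Hence $\sigma_j$ decreases to $\sigma$, and
$\rho_i\le\sigma_{\lceil i/a\rceil}$ by induction. Therefore
\[
Q([1,k-2])\le\prod_{i=1}^{k-2}\sigma_{\lceil i/a\rceil},
\]
and the $k$-th root of this product tends to $\sigma$. By Lemma~\ref{lem:move}
and~\eqref{eq:cap}, $\capa(\ell,\delta)\le\frac1\delta\log_2(m\sigma)$, which
is the stated bound.
\end{IEEEproof}

Theorem~\ref{thm:upper} bounds the capacity by $\frac1\delta\log_2z$, where
$z>1$ solves $z+\frac1z=m$. The bound of~\cite[Sec.~IV]{YEY} has the same form
with $z+\frac1{z+1}=m$. Since $z+\frac1z$ is increasing for $z>1$ and exceeds
$z+\frac1{z+1}$, the new bound is strictly smaller. For $\delta=2$ and every
odd $\ell\ge5$, it lowers the bound $0.9613$ to
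$\frac12\log_2(2+\sqrt3)<0.95$.

\end{document}
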